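# One Regression Slope Is Enough: A Short Proof of the Safe-Zone Bound for Interweaving in Normal/Independent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much theory is needed to see that interweaving is safe between the two regression lines? For a bivariate normal vector divided by an independent scalar $W$, Xu, Meng, and Yu showed that interweaving has convergence rate at most $(1+g)^3/8$ when the working parameter lies between the two regression slopes. Here $g$ is the squared maximal correlation between $W$ and the parameter. For the $t_v$ model they also showed that $g\to1$ as $v\to0$ and $g\to0$ as $v\to\infty$. This note derives these results, under the same assumptions, from one elementary inequality. In an exchangeable linear regression with finite variance, whose random coefficients are independent of the regressor, the maximal correlation is at most the mean absolute slope. The proof is self-contained. A short extension gives $g$ in closed form for every $t_v$ model, and the exact interweaving rate when $v>4$.

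**Key Words:** Data augmentation; Exchangeable pair; Interweaving; Maximal correlation; Phase transition; Student $t$ distribution.

## 1. INTERWEAVING: A REGRESSION VIEWPOINT

### 1.1 TWO AUGMENTATIONS AND THREE LINKS

A data augmentation algorithm (Tanner and Wong 1987) alternates between a parameter $\theta$ and missing data $Y$. Its convergence rate is their squared maximal correlation (Liu, Wong, and Kong 1994). Given a second augmentation $\tilde Y$, the interweaving strategy of Yu and Meng (2011) runs the cycle

$$\theta\longrightarrow Y\longrightarrow\tilde Y\longrightarrow\theta ,\tag{1.1}$$

drawing each variable from its conditional distribution given the preceding one. All distributions are conditional on the observed data.

Xu, Meng, and Yu (2013), hereafter XMY, studied the residual augmentation $\tilde Y=Y-c\theta$ for normal/independent models, that is, scale mixtures of normals. Their main theoretical result is a bound on the rate that is uniform over a "safe zone" of values of $c$.

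Their argument combines three general results: the product bound of Yu and Meng (2011), the inequality in Lemma 1 of that article, and the theorem of Gebelein (1941) and Lancaster (1957) on normal maximal correlation. To recover the normal bound as a limit of $t$ models, they use a separate argument based on tools for bounding Markov chain convergence rates. They describe this last step as "surprisingly difficult."

### 1.2 MAXIMAL CORRELATION VERSUS REGRESSION SLOPE

Let $L_0^2(X)$ be the space of real functions $f$ with $Ef(X)=0$ and $\|f\|^2=Ef(X)^2<\infty$. By the Cauchy–Schwarz inequality, the maximal correlation $\mathcal R(X,X')$ is the norm of the operator $f\mapsto E[f(X')\mid X]$ on $L_0^2(X')$:

$$\mathcal R^2(X,X')=\sup_{\|f\|=1}\operatorname{Var}E[f(X')\mid X].\tag{1.2}$$

It is symmetric in its arguments, and it is taken to be zero if either is constant. If $(X,X')$ is exchangeable, the operator is self-adjoint, so

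$$\mathcal R(X,X')=\sup_{\|f\|=1}\big|Ef(X)f(X')\big|.\tag{1.3}$$

The proof needs only one further tool, which is proved in Appendix A.

**Lemma (slope inequality).** *Suppose that $(X,X')$ is exchangeable, $EX^2<\infty$, and $X'=AX+B$ with $(A,B)$ independent of $X$. Then*

$$\mathcal R(X,X')\le E|A|.\tag{1.4}$$

The lemma is a special case of a known principle: Lipschitz contraction of a reversible chain implies a spectral gap. See Chen (1994), Ollivier (2009, Proposition 30), and Hairer, Stuart, and Vollmer (2014). The observation here is that this one case handles both the normal pair and the $t$ denominator.

Section 2 states the theorem, explains the simplification, and records some exact formulas. Section 3 lists remaining questions. Appendices A–C contain the whole proof of the theorem, and Appendix D proves the additional formulas.

## 2. THE SAFE ZONE AND SOME EXACT RATES

### 2.1 THE NORMAL MODEL AND ITS SCALE MIXTURES

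Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $r\in[0,1)$, and let $W\ne0$ be an arbitrary random variable independent of this pair. The model is

$$(\theta,Y)=(Z_1,Z_2)/W,\qquad \tilde Y=Y-c\theta,\quad c\in\mathbb R .\tag{2.1}$$

Put $g=\mathcal R^2(\theta,W)$, $\sigma=\sqrt{1+c^2-2cr}>0$, and

$$\rho_1=r,\qquad \rho_2=\frac{1-cr}{\sigma},\qquad \rho_3=\frac{r-c}{\sigma}.\tag{2.2}$$

The *safe zone* is $r\le c\le r^{-1}$, with $0^{-1}=\infty$.

Let $K$ be the transition operator of (1.1) on $L^2_0(\theta)$. The convergence rate $r_{1\&2}$ is its spectral radius. Every upper bound below is proved for $\|K\|$, which is at least $r_{1\&2}$.

**Theorem (XMY).**

*(a) In the normal model $W\equiv1$, the rate is $r_{1\&2}=|\rho_1\rho_2\rho_3|$. In the safe zone it is at most $1/8$, with equality if and only if $r=1/2$ and $c=1$.*

*(b) For every $W$ and every $c$,*

$$r_{1\&2}\le\prod_{i=1}^3\big[g+(1-g)|\rho_i|\big].\tag{2.3}$$

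*In the safe zone,*

$$r_{1\&2}\le\tfrac18(1+g)^3.\tag{2.4}$$

*(c) In the $t_v$ model $W=\sqrt{\chi^2_v/v}$, we have $g\to0$ as $v\to\infty$ and $g\to1$ as $v\to0$.*

Inequalities (2.3) and (2.4) are XMY's (2.8) and (2.10).

### 2.2 ONE INEQUALITY, USED TWICE

The first use of (1.4) has a constant slope. After $\tilde Y$ is divided by $\sigma$, every link of (1.1) is an exchangeable pair. By (1.3), only one test function per link is needed. The law of total covariance and (1.4) then give the corresponding factor of (2.3) in one line.

The division into three links and the conditioning on $W$ are ideas of Yu and Meng (2011) and XMY. Exchangeability removes the need for their general lemma, and (1.4) replaces the Gebelein–Lancaster theorem.

No optimization over $(c,r)$ is needed to reach (2.4). In the safe zone, $3-2\sum_i|\rho_i|$ is a variance, and the arithmetic–geometric mean inequality finishes the argument. In XMY's triangle picture, this is the familiar vector proof that the cosines of the angles sum to at most $3/2$. The normal bound and its equality case come from the same calculation.

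The second use of (1.4) has a random slope and replaces the difficult step. In the $t_v$ model, redrawing $W^{-2}$ given $\theta$ is a linear regression with slope $\chi_1^2/\chi^2_{v+1}$. The mean slope is $1/(v-1)$, which tends to zero.

This linear recursion is known from Gibbs sampling for a normal variance (Roberts and Rosenthal 2002; see also Madras and Sezer 2010). For Bayesian regression with $p$ covariates and $n\ge5$ observations, Rajaratnam and Sparks (2015, Theorem 3.1 and Lemma 3.3) showed that both the total variation rate and the lag-one autocorrelation of the variance draws equal $p/(n+p-2)$. Their case $p=1$, $n=v$ already gives the number $1/(v-1)$.

I know of no earlier proof of the theorem other than XMY's. The comparison above is with the argument described in their article; I have not seen its online supplement.

### 2.3 EXACT VALUES AND THE PHASE TRANSITION

The results of this subsection are not needed for the theorem. In the $t_v$ model,

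$$g=\begin{cases}\dfrac{\Gamma\left(\frac{v+2}{4}\right)^2}{\sqrt\pi\;\Gamma\left(\frac{v+1}{2}\right)},&0<v\le4,\\[3mm] \dfrac1{v-1},&v>4.\end{cases}\tag{2.5}$$

XMY estimated this quantity by simulation. For the Cauchy model, (2.5) gives $g\approx0.847$, so the right side of (2.4) is about $0.79$. Their estimate of about $1/2$ for that bound is therefore too low.

Treating odd and even functions separately sharpens (2.3). For every $W$ and $c$,

$$r_{1\&2}\le\max\Big\{|\rho_1\rho_2\rho_3|,\ \prod_{i=1}^3\big[g+(1-g)\rho_i^2\big]\Big\},\tag{2.6}$$

and *equality holds in the $t_v$ model with $v>4$*. In the safe zone, (2.6) gives

$$r_{1\&2}\le\max\Big\{\frac18,\ \Big(\frac{1+2g}{3}\Big)^3\Big\}.\tag{2.7}$$

Thus the normal safe-zone bound $1/8$ holds unchanged for every $t_v$ model with $v\ge5$.

XMY asked whether the phase transition of the normal model could be shown for the actual rate beyond normality, for instance through a lower bound. Whenever $EW^{-2}<\infty$,

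$$r_{1\&2}\ge|\rho_1\rho_2\rho_3|=\frac{r\,|r-c|\,|1-cr|}{1+c^2-2cr}.\tag{2.8}$$

For any such $W$ and any fixed $c\neq1$, the rate therefore tends to $1$ as $r\to1$. At $c=1$ it remains at most $(1+g)^3/8$. So the discontinuity at $(c,r)=(1,1)$ persists whenever $EW^{-2}<\infty$ and $g<1$.

## 3. LIMITATIONS AND OPEN QUESTIONS

For $t_v$ models with $v\le4$, formula (2.5) makes the upper bounds explicit, but the exact interweaving rate is not determined here. The argument also relies on each standardized link being exchangeable, which cannot be expected in applications such as probit regression. It would be useful to know how much of the safe zone survives under approximate exchangeability.

## APPENDIX

### A. PROOF OF THE SLOPE INEQUALITY

Assume $\kappa=E|A|<\infty$, and let $Tf(x)=Ef(Ax+B)$. This is the conditional expectation operator of the pair, so it is self-adjoint on $L_0^2(X)$ and has norm $\mathcal R(X,X')$. Bounded Lipschitz functions are dense in $L_0^2(X)$. It therefore suffices to show that $\|Tf\|\le\kappa$ for such an $f$ with $\|f\|=1$.

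If $f$ has Lipschitz constant $L$, then $T^nf$ has Lipschitz constant at most $L\kappa^n$. With $X^*$ an independent copy of $X$,

$$\|T^nf\|^2=\tfrac12E\big[T^nf(X)-T^nf(X^*)\big]^2\le \tfrac12L^2\kappa^{2n}E|X-X^*|^2.\tag{A.1}$$

Also $\|T^nf\|^2=\langle f,T^{2n}f\rangle\le\|T^{2n}f\|$. Hence $\|T^nf\|^{1/n}$ is nondecreasing along $n=1,2,4,\dots$. Its first term is $\|Tf\|$, and by (A.1) its limit is at most $\kappa$. ∎

### B. PROOF OF PARTS (a) AND (b)

*One link.* Let $(Z,Z')$ be standard bivariate normal with correlation $\rho\in[-1,1]$, independent of $W$. Since $Z'-\rho Z$ is independent of $Z$, the lemma gives $\mathcal R(Z,Z')\le|\rho|$. On $L^2_0(\theta)$ define

$$T_\rho f(x)=E\big[f(Z'/W)\mid Z/W=x\big].$$

Take $\|f\|=1$ and put $m=\operatorname{Var}E[f(Z/W)\mid W]$, so that $m\le g$ by (1.2). Given $W$, the variables $f(Z/W)$ and $f(Z'/W)$ have the same mean and the same variance, and their covariance is at most $|\rho|$ times that variance in absolute value. The conditional variance has expectation $1-m$. By the law of total covariance,

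$$\big|Ef(Z/W)f(Z'/W)\big|\le m+(1-m)|\rho|\le g+(1-g)|\rho|.\tag{B.1}$$

Thus $\|T_\rho\|\le g+(1-g)|\rho|$ by (1.3).

*Three links.* Put $Z_3=(Z_2-cZ_1)/\sigma$. It is standard normal, and $\tilde Y/\sigma=Z_3/W$. The pairs $(Z_1,Z_2)$, $(Z_2,Z_3)$, $(Z_3,Z_1)$ have correlations $\rho_1,\rho_2,\rho_3$. Rescaling $\tilde Y$ does not change the chain for $\theta$, so

$$K=T_{\rho_1}T_{\rho_2}T_{\rho_3}.\tag{B.2}$$

Taking norms gives (2.3).

*The safe zone.* Here $\rho_1,\rho_2\ge0\ge\rho_3$, so

$$0\le\operatorname{Var}(Z_1-Z_2+Z_3)=3-2\big(|\rho_1|+|\rho_2|+|\rho_3|\big).\tag{B.3}$$

The three factors in (2.3) therefore have average at most $(1+g)/2$. The arithmetic–geometric mean inequality gives (2.4).

*The normal case.* If $EW^{-2}<\infty$, then $f(x)=x$ belongs to $L^2_0(\theta)$. It satisfies $T_\rho f=\rho f$, because $E[Z'/W\mid Z,W]=\rho Z/W$. So $\rho_1\rho_2\rho_3$ is an eigenvalue of $K$, which proves (2.8). When $W\equiv1$ we have $g=0$, and (2.3) and (2.8) give $r_{1\&2}=|\rho_1\rho_2\rho_3|$.

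By (B.3), this product is at most $1/8$ in the safe zone, with equality exactly when every $|\rho_i|=1/2$. That forces $r=1/2$ and $1-c/2=c-1/2$, so $c=1$. Conversely, these values give $\sigma=1$ and $|\rho_i|=1/2$ for all $i$. ∎

### C. PROOF OF PART (c)

*Large $v$.* Write $\theta=Z/W$, $V=vW^2\sim\chi^2_v$, and $X=1/V$, so that $\theta^2/v=Z^2X$. The conditional density of $V$ given $\theta$ is proportional to

$$u^{(v+1)/2-1}\exp\{-u(1+\theta^2/v)/2\},\qquad u>0 .$$

Let $S\sim\chi^2_{v+1}$ be independent of $(Z,V)$, and set

$$X'=\frac{1+\theta^2/v}{S}=\frac{Z^2}{S}\,X+\frac1S .\tag{C.1}$$

Given $\theta$, the variables $X$ and $X'$ are independent and identically distributed. They are therefore exchangeable, and $Ef(X)f(X')=\operatorname{Var}E[f(X)\mid\theta]$ for $f\in L^2_0(X)$. Since $X$ is a one-to-one function of $W$, (1.2) and (1.3) give $\mathcal R(X,X')=g$. (This identity is standard; see Liu, Wong, and Kong 1994 and Yu 2008.)

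For $v>4$ we have $EX^2<\infty$, so the lemma applied to (C.1) yields

$$g\le E(Z^2/S)=\frac1{v-1}\longrightarrow0\qquad(v\to\infty).\tag{C.2}$$

*Small $v$.* We have $\log(\theta^2/v)=\log Z^2-\log V$, with independent terms on the right. Hence

$$g\ge\operatorname{corr}^2(\log\theta^2,\log V)=\frac{\operatorname{Var}\log V}{\operatorname{Var}\log V+\operatorname{Var}\log Z^2}.$$

The standard formula $\operatorname{Var}\log\chi^2_v=\sum_{k\ge0}(k+v/2)^{-2}$ shows that $\operatorname{Var}\log V\ge4/v^2$, while $\operatorname{Var}\log Z^2$ is a finite constant. Thus $g\to1$ as $v\to0$. This completes the proof of the theorem. ∎

### D. PROOF OF THE REFINEMENTS (2.5)–(2.7)

*The value of $g$.* Let $A=Z^2/S$. For $v>4$, (C.1) gives $\operatorname{corr}(X,X')=EA$, so the bound in (C.2) is an equality.

Now let $v\le4$ and $0<s<v/4$. Then $s<1$ and $EX^{2s}<\infty$. In Appendix A, a bounded Lipschitz function also satisfies $|f(x)-f(y)|\le L|x-y|^s$ for some $L$, and $T$ multiplies this constant by at most $EA^s$. So (A.1) holds with $\kappa=EA^s$ and with $E|X-X^*|^{2s}$ as its last factor. The rest of that proof is unchanged and gives $g\le EA^s$.

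In the other direction, $X'\ge AX$ implies $E(XX')^s\ge EA^s\,EX^{2s}$. Therefore

$$\frac{EA^s\,EX^{2s}-(EX^s)^2}{EX^{2s}-(EX^s)^2}\le\operatorname{corr}\big(X^s,(X')^s\big)\le g\le EA^s=\frac{\Gamma(\frac12+s)\,\Gamma(\frac{v+1}2-s)}{\Gamma(\frac12)\,\Gamma(\frac{v+1}2)} .$$

For $q<v/2$ we have $EX^q=2^{-q}\Gamma(v/2-q)/\Gamma(v/2)$. As $s\uparrow v/4$, it follows that $EX^{2s}\to\infty$ while $EX^s$ stays bounded. Both ends of the display tend to $EA^{v/4}$, which is the first expression in (2.5).

*The sharper bound.* The pair $(Z,Z')/W$ has the same law as its negative. So each $T_\rho$ preserves the orthogonal decomposition of $L^2_0(\theta)$ into odd and even functions. For odd $f$ we have $m=0$ in (B.1), so $T_\rho$ has norm at most $|\rho|$ on the odd part.

For the even part we use Mehler's classical formula (see Lancaster 1957). If $h=\sum_{k\ge0} a_kH_k$ is the expansion of $h\in L^2(N(0,1))$ in orthonormal Hermite polynomials, then

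$$\operatorname{Cov}\big(h(Z),h(Z')\big)=\sum_{k\ge1}a_k^2\rho^k .$$

For even $h$ we have $a_1=0$, so this covariance is at most $\rho^2\operatorname{Var}h(Z)$ in absolute value. Thus, for even $f$, (B.1) holds with $\rho^2$ in place of $|\rho|$. Applying (B.2) on each part proves (2.6).

*Equality for $t_v$ with $v>4$.* By (C.1), $E[W^{-2}\mid\theta]=(v+\theta^2)/(v-1)=g(v+\theta^2)$. With $\theta=Z/W$, this gives

$$E\big[(Z'/W)^2\mid\theta\big]=\rho^2\theta^2+(1-\rho^2)\,g\,(v+\theta^2).$$

The function $x^2-E\theta^2$ lies in $L_0^2(\theta)$ because $v>4$. By the display, it is an eigenfunction of every $T_\rho$, with eigenvalue $g+(1-g)\rho^2$. The second entry of the maximum in (2.6) is therefore an eigenvalue of $K$. Together with (2.8), this proves equality.

*The safe zone.* The variables $Z_1,Z_2,Z_3$ are linearly dependent, so their correlation matrix has determinant zero. In the safe zone this gives

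$$\rho_1^2+\rho_2^2+\rho_3^2=1+2\rho_1\rho_2\rho_3\le1.$$

The arithmetic–geometric mean inequality bounds the second entry in (2.6) by $[(1+2g)/3]^3$. The first entry is at most $1/8$ by (B.3). This proves (2.7). ∎

## REFERENCES

Chen, M.-F. (1994), "Optimal Markovian Couplings and Applications," *Acta Mathematica Sinica (New Series)*, 10, 260–275.

Gebelein, H. (1941), "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Zeitschrift für Angewandte Mathematik und Mechanik*, 21, 364–379.

Hairer, M., Stuart, A. M., and Vollmer, S. J. (2014), "Spectral Gaps for a Metropolis–Hastings Algorithm in Infinite Dimensions," *The Annals of Applied Probability*, 24, 2455–2490.

Lancaster, H. O. (1957), "Some Properties of the Bivariate Normal Distribution Considered in the Form of a Contingency Table," *Biometrika*, 44, 289–292.

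Liu, J. S., Wong, W. H., and Kong, A. (1994), "Covariance Structure of the Gibbs Sampler With Applications to the Comparisons of Estimators and Augmentation Schemes," *Biometrika*, 81, 27–40.

Madras, N., and Sezer, D. (2010), "Quantitative Bounds for Markov Chain Convergence: Wasserstein and Total Variation Distances," *Bernoulli*, 16, 882–908.

Ollivier, Y. (2009), "Ricci Curvature of Markov Chains on Metric Spaces," *Journal of Functional Analysis*, 256, 810–864.

Rajaratnam, B., and Sparks, D. (2015), "MCMC-Based Inference in the Era of Big Data: A Fundamental Analysis of the Convergence Complexity of High-Dimensional Chains," arXiv:1508.00947.

Roberts, G. O., and Rosenthal, J. S. (2002), "One-Shot Coupling for Certain Stochastic Recursive Sequences," *Stochastic Processes and Their Applications*, 99, 195–208.

Tanner, M. A., and Wong, W. H. (1987), "The Calculation of Posterior Distributions by Data Augmentation," *Journal of the American Statistical Association*, 82, 528–540.

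Xu, X., Meng, X.-L., and Yu, Y. (2013), "Thank God That Regressing Y on X is Not the Same as Regressing X on Y: Direct and Indirect Residual Augmentations," *Journal of Computational and Graphical Statistics*, 22, 598–622.

Yu, Y. (2008), "On the Maximal Correlation Coefficient," *Statistics & Probability Letters*, 78, 1072–1075.

Yu, Y., and Meng, X.-L. (2011), "To Center or Not to Center: That Is Not the Question—An Ancillarity–Sufficiency Interweaving Strategy (ASIS) for Boosting MCMC Efficiency," *Journal of Computational and Graphical Statistics*, 20, 531–570.
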